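# A Short Analysis of the Known Input Attack on Euclidean Distance-Preserving Data Perturbation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the known input attack of Giannella, Liu and Kargupta on Euclidean distance-preserving data perturbation. Their main theorem parametrizes the orthogonal matrices consistent with any number of known input-output pairs, and leads to a closed-form expression for the probability of a privacy breach. We give a short, self-contained proof of the theorem and of a corrected expression. The theorem follows from one chain of equivalences. The probability follows from one average over a ball and one substitution, with no surface measure, spherical coordinates or Gaussian variables. The correction concerns an exponent, which is too large by one in the printed expression whenever the known inputs leave three or more dimensions undetermined. The error does not change which tuple the attacker selects.

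## 1. Introduction

A data owner who wants her records analyzed, but not disclosed, can apply a secret orthogonal matrix to them and publish the result. Distances are unchanged, so distance-based mining loses no accuracy. However, an attacker who knows a few records and their images learns something about the matrix, and hence about the other records.

Giannella, Liu and Kargupta [1] quantified this leak. Their attacker draws a random orthogonal matrix consistent with the known pairs and applies its inverse to a published tuple. Their main theorem [1, Theorem 4.1] describes all the consistent matrices. From it they derive the probability that the estimate is accurate [1, equations (5) and (6)]. Since the attack needs both results, we treat both.

**Summary of our contributions:** Our proof has three steps.

1. We parametrize the consistent matrices by a reversible argument, with no assumption on the number or rank of the known inputs.
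2. We apply the parametrization to the *secret* matrix as well as to the attacker's guess. Subtracting the two gives the estimation error in one line.
3. We average the breach probability over a solid ball. This turns it into a volume, which a one-variable substitution evaluates.

We also show that two of the seven cases of the formula in [1] are false as printed, and we bound the error.

**Paper organization:** Section 2 reviews earlier proofs and credits the ideas we borrow. Section 3 fixes the model. Section 4 states the results. Section 5 compares the proofs, and Section 6 concludes. Complete proofs are in the appendix.

## 2. Related Work

We first discuss work on orthogonal matrices in general, then work on the attack itself.

### 2.1. General Results on Orthogonal Matrices

**Linear constraints:** The same parametrization is used in the analysis of message passing algorithms. Rangan *et al.* [3, Appendix D] prove a version for constraints of full column rank. Takeuchi [4, Appendix D] proves a unitary version by passing to singular vectors and exhibiting a block form. Liu *et al.* [5, Lemma 17] state a version for arbitrary rank, using pseudo-inverses and citing [3]. Working in bases adapted to the constraints is standard linear algebra. It underlies these proofs, the proof in [1], and ours.

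**Random directions:** The distribution of the angle between a random direction and a fixed one is classical; see Muirhead [6, Section 1.5], Eaton and Muirhead [7, equation (1.5)], or Li's cap formulas [8]. The usual derivation first identifies a randomly rotated vector with a uniform point on the sphere, by uniqueness of the invariant measure. It then computes with surface elements, spherical coordinates or a normalized Gaussian vector.

We borrow two classical ideas. The first is the exchange of two averages, which proves that uniqueness statement [9, Chapter 1] and is close to the conditioning argument in [7, Lemma 3.1]. The second is the substitution used in textbook derivations of Student's $t$ density. We apply both directly to the breach event and to ordinary volume.

### 2.2. Known Input Attacks

Liu, Giannella and Kargupta [2] introduced the attack for known input-output pairs. In [1], the same authors added a procedure for linking known inputs to their outputs, revised the probability formula, and supplied proofs. We leave the linking procedure unchanged and start, as their theorem does, from the linked pairs. Our proof of the theorem can be seen as a reversible form of one half of the lemma in [1, Appendix A.1]. We assume no result from [1] or [2].

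## 3. Orthogonal Perturbation and Privacy Breaches

### 3.1. Notation and Conventions

Matrices are real, $M'$ is the transpose of $M$, and $\|\cdot\|$ is the Euclidean norm. We write $\mathbb O_n$ for the set of $n\times n$ orthogonal matrices, $Col(A)$ for the column space of $A$, and $Col_\perp(A)$ for its orthogonal complement. The angle between non-zero vectors $a$ and $b$ is $\angle(a,b)\in[0,\pi]$.

Empty matrices are allowed. Thus $\mathbb O_0$ has one element, and a product with inner dimension zero is a zero matrix.

A random $P\in\mathbb O_d$ is *uniform* if it has the Haar distribution. We use only the defining property: $QP$ has the same distribution as $P$ for each fixed $Q\in\mathbb O_d$.

### 3.2. Perturbation and Privacy Breach

The owner fixes a secret $M_T\in\mathbb O_n$ and publishes $y=M_Tx$ for each private tuple $x\in\mathbb R^n$. Translations are treated in Section 4.4.

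**Definition 3.1** ([1]). An estimate $\hat x$ of $x$ is an *$\epsilon$-privacy breach* if $\|\hat x-x\|\le\epsilon\|x\|$.

### 3.3. Example

Let $n=4$ and let $M_T$ shift coordinates cyclically one place to the right. The private tuples $x_1=(1,0,0,0)'$, $x_2=2x_1$ and $x_3=(12,3,4,0)'$ are published as $y_1=(0,1,0,0)'$, $y_2=2y_1$ and $y_3=(0,12,3,4)'$. The attacker knows the first two pairs and wants $x_3$.

## 4. Known Input Attack

The attacker holds $n\times q$ matrices $X_q$ and $Y_q=M_TX_q$, whose columns are the linked pairs. Her candidates for $M_T$ form the set

$$\mathbb M(X_q,Y_q)=\{M\in\mathbb O_n: MX_q=Y_q\}.$$

She draws $\hat M$ from this set and estimates $x$ by $\hat M'y$.

### 4.1. Linear Algebra Background

Let $k$ be the rank of $X_q$ and let $d=n-k$. Let the columns of $U_k$ and $U$ be orthonormal bases of $Col(X_q)$ and $Col_\perp(X_q)$, respectively. Since $M_T$ is orthogonal, the columns of $M_TU_k$ are an orthonormal basis of $Col(Y_q)$. Hence $Col_\perp(Y_q)$ has dimension $d$. Let the columns of $V$ be any orthonormal basis of it. In [1], $U$ and $V$ are written $U_{n-k}$ and $V_{n-k}$.

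### 4.2. A Closed-Form Expression for the Breach Probability

The first result is the main theorem of [1]. It is proved in Appendix A.1.

**Theorem 4.1.** *The map*

$$L(P)=M_TU_kU_k'+VPU'$$

*is an affine bijection from $\mathbb O_d$ onto $\mathbb M(X_q,Y_q)$. Its inverse is $M\mapsto V'MU$.*

The attacker can evaluate $L$: if she solves $X_qA=U_k$, then $M_TU_k=Y_qA$. As in [1, Algorithm 4], she takes $\hat M=L(P)$ with $P$ uniform in $\mathbb O_d$.

The second result gives the distribution of her error. It is proved in Appendix A.2. Write

$$J_p(\alpha)=\int_0^\alpha\sin^p\theta\,d\theta .$$

**Theorem 4.2.** *Let $x\in\mathbb R^n$, $y=M_Tx$, $r=\|V'y\|$ and $c\ge0$. Then $r=\|U'x\|$, and $\rho=\Pr(\|\hat M'y-x\|\le c)$ is given by*

$$
\rho=\begin{cases}
1 & \text{if } c\ge 2r,\\
1/2 & \text{if } c<2r \text{ and } d=1,\\
J_{d-2}(\alpha)/J_{d-2}(\pi) & \text{if } c<2r \text{ and } d\ge2,
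\end{cases}\tag{1}
$$

*where in the last case $\alpha=\arccos\left(1-c^2/(2r^2)\right)$.*

If $d=0$, then $r=0$ and the first case applies. The $\epsilon$-privacy breach probability is obtained by taking $c=\epsilon\|x\|=\epsilon\|y\|$. The attacker knows $c$, $r$ and $d$, so she can evaluate (1) for each published tuple and select the most vulnerable one.

*Example revisited, part 1:* Here $k=1$, $d=3$, $\|y_3\|=13$ and $r=5$. For $d=3$, the last case of (1) equals $(1-\cos\alpha)/2=c^2/(4r^2)$. So the breach probability for $x_3$ is $\min\{1,(1.3\,\epsilon)^2\}$. ∎

### 4.3. Correcting the Printed Expression

For $d\le2$, and for $c\ge2r$, formula (1) agrees with [1, equations (5) and (6)]. This covers five of the seven cases listed there. For $d\ge3$ and $c<2r$, the printed value is

$$
\tilde\rho=\begin{cases}
C_dJ_{d-1}(\alpha) & \text{if }\alpha\le\pi/2,\\
1-C_dJ_{d-1}(\pi-\alpha) & \text{if }\alpha>\pi/2,
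\end{cases}
\qquad
C_d=\frac{(d-1)\,\Gamma\!\left(\frac{d+2}{2}\right)}{d\sqrt\pi\,\Gamma\!\left(\frac{d+1}{2}\right)}.\tag{2}
$$

*Example revisited, part 2:* Take $\epsilon=5\sqrt2/13$, so that $c=\sqrt2\,r$ and $\alpha=\pi/2$. The successful estimates form exactly a hemisphere of the possible ones, and (1) gives $1/2$. But $C_3=1/2$ and $J_2(\pi/2)=\pi/4$, so (2) gives $\pi/8$. ∎

The discrepancy arises in [1, Appendix A.2], where slices of a sphere are integrated with respect to height instead of arc length. This introduces an extra factor $\sin\theta$. The next result, proved in Appendix A.3, shows that the effect is limited.

**Proposition 4.3.** *Let $d\ge3$ and $c<2r$. Replacing $J_{d-1}$ by $J_{d-2}$ in (2) gives $\rho$. Moreover, $|\rho-\tilde\rho|\le 1/(2d)$, and both $\rho$ and $\tilde\rho$ are strictly increasing in $\alpha$.*

In particular, the two formulas rank the published tuples in the same order.

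### 4.4. General Distance-Preserving Perturbation

Suppose that $y=M_Tx+v_T$ and $q\ge1$. Subtracting a linked pair $(x_1,y_1)$ gives $y-y_1=M_T(x-x_1)$, so both theorems apply to the differences. The estimate $x_1+\hat M'(y-y_1)$ therefore lies within $c$ of $x$ with probability (1). Now $d$ is the codimension of the affine hull of the known outputs, and $r$ is the distance from $y$ to that hull. The breach threshold is still $c=\epsilon\|x\|$, but the attacker can no longer obtain it from $\|y\|$.

## 5. Discussion

The table compares our proof with that of [1] and with the shortest one we know how to assemble from the work in Section 2.1.

| Task | Proof in [1] | From other literature | This paper |
|---|---|---|---|
| Parametrization | Rank argument, right inverse, two inclusions, inverse checks | Inverse Gram matrices or singular vectors, after reducing to full rank | One chain of equivalences |
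| Estimation error | Change of basis, auxiliary matrix, invariance argument to remove it | As in [1] | One subtraction |
| Passage to geometry | Identification with surface measure, stated without proof | Uniqueness of the invariant measure on the sphere | One average over a ball |
| Evaluation | Sphere areas, slicing, separate small and large caps | Cap formula, or Gaussian and beta distributions | One substitution |

The parametrization is elementary in every treatment, and there we gain only economy. The larger saving is in the probability. We never construct or identify a measure on the sphere. The one dimensional constant that appears cancels, and all angles and all $d\ge2$ are handled together.

## 6. Conclusion

We proved the main theorem of [1] in full generality and derived the corrected breach probability, using orthonormal bases, Fubini's theorem and elementary calculus. We did not repeat the experiments of [1]. Its headline experiment has $n=16$ and four known inputs, so $d\ge12$. By Proposition 4.3, a probability computed there from the printed formula is off by at most $1/24$.

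## Appendix A. Supplementary Material

### A.1. Known Input Attack: Proof of Theorem 4.1

The columns of $[U_k|U]$ are an orthonormal basis of $\mathbb R^n$. So an $n\times n$ matrix $M$ is determined by $[MU_k|MU]$, and is orthogonal exactly when these columns are orthonormal. In particular, $L(P)$ is the matrix determined by

$$L(P)U_k=M_TU_k,\qquad L(P)U=VP.$$

The constraint $MX_q=Y_q$ says that $M$ agrees with $M_T$ on $Col(X_q)$, that is, $MU_k=M_TU_k$. Every $L(P)$ satisfies it. For any $M$ satisfying it, the columns of $MU_k$ are an orthonormal basis of $Col(Y_q)$, and so

$$
\begin{aligned}
M\in\mathbb O_n
&\iff \text{the columns of } MU \text{ are orthonormal and lie in } Col_\perp(Y_q)=Col(V)\\
&\iff MU=VP \text{ for some } P\in\mathbb O_d\\
&\iff M=L(P) \text{ for some } P\in\mathbb O_d.
\end{aligned}
$$

The second equivalence uses $(VP)'(VP)=P'P$. Thus $L(\mathbb O_d)=\mathbb M(X_q,Y_q)$.

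The identity $V'L(P)U=V'VP=P$ shows that $L$ is injective and gives its inverse. Finally, $L$ is a constant plus a linear map, so it is affine. ∎

### A.2. Known Input Attack: Proof of Theorem 4.2

**Subtracting.** The secret matrix is itself a candidate, so $M_T=L(P_0)$ for some $P_0\in\mathbb O_d$. Put $z=U'x$ and $w=P_0z$. Since $V'M_TU_k=0$, we have $V'y=V'L(P_0)x=w$. Hence $\|z\|=\|w\|=r$. Both $\hat M$ and $V$ preserve lengths, so

$$\|\hat M'y-x\|=\|y-\hat Mx\|=\|(L(P_0)-L(P))x\|=\|V(P_0-P)z\|=\|w-Pz\|.$$

This is at most $2r$, which settles the case $c\ge2r$.

Now let $c<2r$, so that $r>0$. If $d=1$, then $Pz$ equals $w$ or $-w$ with equal probability, and $\rho=1/2$. Let $d\ge2$. Since $\|w-Pz\|^2=2r^2(1-\cos\angle(Pz,w))$, we have

$$\rho=\Pr(\angle(Pz,w)\le\alpha).$$

**Averaging.** This probability is unchanged if $w$ is replaced by any non-zero $b\in\mathbb R^d$. Indeed, choose $Q\in\mathbb O_d$ taking $b$ to a positive multiple of $w$. Then $\angle(Pz,b)=\angle(QPz,w)$, and $QP$ is distributed as $P$.

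Let $B$ be the unit ball of $\mathbb R^d$ with its center removed. Let $S(\alpha)$ be the volume of the part of $B$ within angle $\alpha$ of a given axis vector. Orthogonal maps preserve volume, so the choice of axis is irrelevant. Integrating over $b\in B$ and applying Fubini's theorem gives

$$\rho\,S(\pi)=\int_B\Pr(\angle(Pz,b)\le\alpha)\,db=\mathbb E\,\mathrm{vol}\{b\in B:\angle(Pz,b)\le\alpha\}=S(\alpha).\tag{3}$$

**Substituting.** Take the axis $e_1=(1,0,\dots,0)'$ and write $b=(t,v)\in\mathbb R\times\mathbb R^{d-1}$. The line $v=0$ has volume zero. For fixed $v\ne0$, substitute $t=\|v\|\cot\theta$ with $0<\theta<\pi$. Then

$$\angle(e_1,b)=\theta,\qquad \|b\|=\frac{\|v\|}{\sin\theta},\qquad \left|\frac{dt}{d\theta}\right|=\frac{\|v\|}{\sin^2\theta}.$$

Therefore, by Fubini's theorem,

$$S(\alpha)=\int_0^\alpha\frac1{\sin^2\theta}\int_{\|v\|\le\sin\theta}\|v\|\,dv\,d\theta=\kappa\,J_{d-2}(\alpha).$$

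The last step rescales $v\in\mathbb R^{d-1}$ by $\sin\theta$. This shows that the inner integral is $\kappa\sin^d\theta$, where $\kappa=\int_{\|v\|\le1}\|v\|\,dv$ is positive and finite. The computation holds for every angle in $[0,\pi]$, so (3) gives $\rho=J_{d-2}(\alpha)/J_{d-2}(\pi)$. ∎

### A.3. Known Input Attack: Computing the Expression and Proving Proposition 4.3

Neither theorem depends on this subsection.

Formula (1) can be evaluated in $O(d)$ steps from $J_0(\alpha)=\alpha$, $J_1(\alpha)=1-\cos\alpha$ and

$$pJ_p(\alpha)=(p-1)J_{p-2}(\alpha)-\sin^{p-1}\alpha\,\cos\alpha\qquad(p\ge2).\tag{4}$$

This standard recursion, also used in [1], holds because both sides vanish at $0$ and have derivative $p\sin^p\alpha$.

**Proof of Proposition 4.3:** Euler's beta integral [10] gives

$$J_{d-2}(\pi)=\frac{\sqrt\pi\,\Gamma\!\left(\frac{d-1}{2}\right)}{\Gamma\!\left(\frac d2\right)}.$$

With $\Gamma(s+1)=s\Gamma(s)$, this yields $C_d=1/J_{d-2}(\pi)$. The first claim now follows from (1) and the symmetry $J_p(\alpha)+J_p(\pi-\alpha)=J_p(\pi)$.

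Put $\beta=\min\{\alpha,\pi-\alpha\}$. By the first claim, and then by (4) at $\pi/2$,

$$
\begin{aligned}
|\rho-\tilde\rho|&=C_d\int_0^\beta(\sin^{d-2}\theta-\sin^{d-1}\theta)\,d\theta\\
&\le C_d\int_0^{\pi/2}(\sin^{d-2}\theta-\sin^{d}\theta)\,d\theta
=\frac{C_dJ_{d-2}(\pi/2)}{d}=\frac1{2d}.
\end{aligned}
$$

Finally, $\rho$ and each branch of (2) are strictly increasing in $\alpha$, since $\sin\theta>0$ on $(0,\pi)$. At $\pi/2$ the value $\tilde\rho$ jumps upward, because $C_dJ_{d-1}(\pi/2)<C_dJ_{d-2}(\pi/2)=1/2$. ∎
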